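# The Total Cost of One Private Request in Intermittent Private Information Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** In intermittent private information retrieval (PIR), a user makes a Markov sequence of requests to $N$ replicated servers, and only some requests must be hidden. Correlation forces extra download on the others too. We ask for the least total overhead, summed over all time, that hides the first request perfectly, whatever its value. For a fixed number $N\ge2$ of non-colluding servers and any sequence of chains with a total variation cutoff, it is $(1+o(1))\,t_{\rm mix}/(N-1)$ messages. Schemes that run PIR on an obfuscation set can need twice as much. If any $T\ge2$ servers may collude and $N\ge2T$, then under cutoff the overhead divided by $t_{\rm mix}$ lies asymptotically between $\frac{T}{N-T}$ and $\frac{T}{N-T}+\frac{T-1}{N-T+1}$, and every value in this interval occurs. Our scheme occasionally shows a coalition a simulated trace, which it later joins to the true one.

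## I. Introduction

Private information retrieval [2] lets a user download one of $K$ messages from $N$ replicated servers without revealing which. Sun and Jafar [3], [4] showed that if any $T$ servers may collude, the least download per desired bit is $1+T/N+\dots+(T/N)^{K-1}$. For large $K$, an isolated private request therefore has overhead

$$\omega_T:=\frac{T}{N-T}.$$

Motivated by location privacy, Ye and El Rouayheb [1] introduced intermittent PIR. The requests form a Markov chain with transition matrix $P$, and only some are private. Their scheme hides each request in a random obfuscation set and runs PIR on that set. We call such schemes *concatenation schemes*. For two messages, they plot the decay of the download cost after a private request.

This paper asks for the area under the overhead curve, minimized over all schemes. We call it the *price* of the private request. It cannot be minimized one step at a time, because each query constrains all later ones.

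The closest earlier result is due to Ye, Liu, Parag and El Rouayheb [5], building on [6]. They hide the initial state of a chain by erasing samples. The least expected number of erasures is the sum over time of $\eta(t)=1-\sum_x\min_sP^t(s,x)$. Serving the erased requests by PIR gives a concatenation scheme. This suggests that perfect privacy must be paid for until $\eta(t)$ is small, which can take twice the total variation mixing time $t_{\rm mix}$.

We show that this is false without collusion and true, up to a constant factor in the overhead, with collusion. Let $N$ and $T$ be fixed, and let only the first request be private.

- For $T=1$ and $N\ge 2$, every sequence of chains with cutoff has price $(1+o(1))t_{\rm mix}/(N-1)$ (Theorem 1).
- For $T\ge2$, the overhead at time $t$ is at least $\eta(t)/(2N-1)$, for every chain (Lemma 5).
- For $T\ge2$ and $N\ge2T$, the possible limits of the price divided by $t_{\rm mix}$ under cutoff form exactly the interval $[\omega_T,\omega_T+\omega_{T-1}]$ (Theorem 2).
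- For self-avoiding traces and $N\ge2T$, we find the asymptotic price and the best value attainable by concatenation (Theorem 4). For $T=1$ their ratio reaches two.

Single-server versions of the problem were studied as ON-OFF privacy [7], [8] and latent-variable PIR [9]. In [10], the privacy requirement varies with the message rather than with time. Dummy requests [11] and synthetic traces [12] are known tools for approximate privacy. Here their distribution is chosen to cancel the leakage exactly. We also use the classical splitting construction for Markov chains [17], [18].

*Organization:* Section II defines the price. Section III treats non-colluding servers. Section IV gives the general scheme and the bounds for colluding servers. Section V applies them to self-avoiding traces, and Section VI concludes.

*Notation:* We write $[K]=\{1,\dots,K\}$, $y_+=\max\{y,0\}$ and $P^t(s,B)=\sum_{x\in B}P^t(s,x)$. Logarithms in entropies are binary.

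## II. Problem Formulation

We use the model of [1] and allow collusion. At each time $t\ge0$, all $N$ servers store the same $K\ge2$ messages $W_1,\dots,W_K$. These are independent uniform $L$-bit strings, drawn afresh at each time. The requests $X_0,X_1,\dots$ form an irreducible aperiodic chain on $[K]$, with known transition matrix $P$ and stationary distribution $\pi$. The law of $X_0$ has full support.

At time $t$, the user sends server $i$ a query $Q_i^{(t)}$ from a countable alphabet. It is a function of $X_0,\dots,X_t$ and a private key. The key, the request sequence and the messages are mutually independent. The answer $A_i^{(t)}$ is a function of the query and the current messages. For each query, the possible answers form a prefix-free set. The user must recover $W_{X_t}$ with zero error.

Fix $1\le T<N$, and call a set of $T$ servers a *coalition*. Only $X_0$ is private, so we require

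$$I\big(X_0;Q_D^{(0)},\dots,Q_D^{(t)}\big)=0\quad\text{for every }t\text{ and every coalition }D. \tag{1}$$

For $T=1$, the chain rule shows that this is the online privacy requirement of [1] with one private request.

Let $\alpha^{(t)}$ be the expected total answer length at time $t$, divided by $L$. The price is

$$\Omega(P):=\inf\sum_{t\ge0}\big(\alpha^{(t)}-1\big),$$

where the infimum is over all $L$ and all schemes.

A concatenation scheme causally draws sets $U_t\ni X_t$, with the sequence $(U_t)$ independent of $X_0$. It runs a capacity-achieving $T$-private scheme on $U_t$. By [3], [4], it has

$$\alpha^{(t)}-1=\mathbb E\sum_{j=1}^{|U_t|-1}(T/N)^j. \tag{2}$$

Let $\Omega_{\rm cat}(P)$ be the infimum over these schemes only.

We use three measures of dependence on the initial state:

$$d(t)=\max_s\|P^t(s,\cdot)-\pi\|_{\rm TV},\qquad \eta(t)=1-\sum_x\min_sP^t(s,x),$$

$$\rho(u,v)=\sum_x\max_s\sum_z\big(\pi(z)-P^u(s,z)\big)_+P^{v-u}(z,x)\qquad(u\le v).$$

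Both $d$ and $\eta$ are nonincreasing. The Doeblin coefficient $1-\eta(t)$ is the parameter $\lambda_1$ of [1], computed for $P^t$. Put $t_{\rm mix}=\min\{t:d(t)\le1/4\}$.

The next two propositions are proved in the appendices. The first is in the spirit of the classical comparisons in [14], [15].

**Proposition 1.** *For $0\le u\le v$,*

$$\max\{d(u),\eta(v)\}\le\rho(u,v)\le d(u)+d(v-u).$$

**Proposition 2.** *For every chain, $\frac{T}{4N}\,t_{\rm mix}\le\Omega\le\Omega_{\rm cat}\le4\omega_T\,t_{\rm mix}$.*

The price thus has order $t_{\rm mix}$, and our aim is its leading constant. A sequence of chains $P_n$ with mixing times $t_n\to\infty$ has *cutoff* [13] if, for every $\epsilon\in(0,1)$,

$$d_n(\lfloor(1-\epsilon)t_n\rfloor)\to1,\qquad d_n(\lceil(1+\epsilon)t_n\rceil)\to0 .$$

In all limits, $N$ and $T$ are fixed. Reversibility is never assumed.

## III. Canonical Case: No Collusion

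**Theorem 1.** *Let $T=1$ and $N\ge2$. Every sequence of chains with cutoff satisfies*

$$\Omega(P_n)=(1+o(1))\,\frac{t_n}{N-1}.$$

To first order, the user pays the full PIR overhead until the chain mixes, and nothing afterwards. This holds with zero leakage, even when a request made after mixing still rules out some values of $X_0$.

*Example.* The lazy walk on $\{0,1\}^n$ has cutoff at $\frac12n\ln n$. By symmetry, $\eta$ is its separation distance, which falls from $1$ to $0$ at $n\ln n$ [13, Ch. 18]. The price is $(1+o(1))\frac{n\ln n}{2(N-1)}$.

A concatenation scheme has $\mathbb P\{U_t=\{x\}\}\le\min_sP^t(s,x)$, so (2) gives $\alpha^{(t)}-1\ge\eta(t)/N$. Together with Corollary 2 below, this shows $\Omega_{\rm cat}\ge(2-1/N-o(1))\,\Omega$.

### A. The Cost Before Mixing

We prove the lower bound for all $T<N$. Fix a time $t$, drop the superscript, and assume $\alpha<\infty$.

Let $\ell_i$ be the conditional expected length of $A_i$ given $Q_i$, divided by $L$. For a set $C$ of servers, put $\ell_C=\sum_{i\in C}\ell_i$. Let $\iota_C(x)\in[0,1]$ be $I(W_x;A_C\mid Q_C=q)/L$, evaluated at $q=Q_C$. Both $\ell_C$ and $\iota_C(x)$ are functions of $Q_C$. Almost surely,

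$$\sum_x\iota_C(x)\le\ell_C,\qquad \ell_{[N]\setminus C}\ge1-\iota_C(X_t). \tag{3}$$

The first inequality follows from independence of the messages and the prefix condition. For the second, fix a request $x$ and queries that occur with it. Then $W_x$ is a function of the answers, so $L\le I(W_x;A_C)+H(A_{[N]\setminus C})$. Taking $C=\emptyset$ gives $\ell_{[N]}\ge1$, so every term in the price is nonnegative.

**Lemma 1.** *Let $k,\Delta\ge1$ be integers. Suppose $d(t_-)\ge1-\xi$ and $d(t_-+\Delta)\le\xi$. Then, for $0\le t\le t_--(k-1)\Delta$, every scheme satisfies*

$$\Big(1-\frac TN+\frac{T}{Nk}\Big)\alpha^{(t)}\ge1-4k\xi .$$

*Proof.* We first find $k$ initial laws under which $X_t$ has nearly disjoint supports. Choose $s$ and $E$ with $P^{t_-}(s,E)-\pi(E)\ge1-\xi$. Then $\pi(E)\le\xi$, so $P^{t'}(s,E)\le2\xi$ for all $t'\ge t_-+\Delta$.

For $0\le j<k$, let $\mathbb P_j$ be the law of the scheme when $X_0\sim P^{j\Delta}(s,\cdot)$, and put

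$$G_j=\{x:P^{t_--t-j\Delta}(x,E)\ge1/2\}.$$

Markov's inequality gives

$$\mathbb P_j\{X_t\notin G_j\}\le2\big(1-P^{t_-}(s,E)\big)\le2\xi,$$

$$\mathbb P_j\{X_t\in G_i\}\le2P^{t_-+(j-i)\Delta}(s,E)\le4\xi\qquad(i<j).$$

The disjoint sets $B_j=G_j\setminus\bigcup_{i<j}G_i$ therefore satisfy $\mathbb P_j\{X_t\notin B_j\}\le4k\xi$.

Let $C$ be a coalition. By (1), the laws of $Q_C$ and of each $Q_i$ do not depend on the initial law. Taking expectations in (3) under $\mathbb P_j$ gives

$$\mathbb E\,\ell_{[N]\setminus C}\ge1-4k\xi-\mathbb E\sum_{x\in B_j}\iota_C(x).$$

Averaging over $j$ gives $\mathbb E\,\ell_{[N]\setminus C}+\frac1k\mathbb E\,\ell_C\ge1-4k\xi$. Now average over $C$. ∎

**Corollary 2.** *Under cutoff, every sequence of schemes satisfies $\sum_{t<t_n}(\alpha^{(t)}-1)\ge(\omega_T-o(1))\,t_n$.*

*Proof.* Take $t_-=\lfloor(1-\epsilon)t_n\rfloor$ and $t_-+\Delta=\lceil(1+\epsilon)t_n\rceil$. Lemma 1 applies with $\xi\to0$ to at least $(1-2k\epsilon-o(1))t_n$ times below $t_n$. Let $n\to\infty$, then $\epsilon\to0$, then $k\to\infty$. ∎

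### B. The Scheme for Two Servers

The upper bound is proved in Section IV. Here we illustrate it for $N=2$.

The user runs PIR until the chain has mixed. Then, usually, the servers each supply half of the requested message during a *window*. After that they take turns supplying whole messages, in long *blocks*.

The trace seen by server 2 is almost stationary, but its law has a small deficit that depends on $X_0$. To fill the deficit, the user occasionally shows server 2 a simulated trace $Y$, while server 1 supplies the true messages. This rare event leaks to server 1. A second, rarer event cancels that leak, and during it the true messages are retrieved by PIR.

The table shows these three modes. Here $R$ is a fresh uniform vector in $\mathbb F_2^K$, which asks for a sum of messages, and $e_X$ is a unit vector. Two further modes repair the regular view of server 1.

| Mode | Server | Window | Block 1 | Block 2 | Block 3 |
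|---|---|---|---|---|---|
| Regular | 1 | half of $X$ | $X$ | idle | $X$ |
| | 2 | half of $X$ | idle | $X$ | idle |
| First repair | 1 | $X,\ R$ | $X,\ R$ | idle | $X$ |
| | 2 | half of $Y$ | idle | $X$ | idle |
| Second repair | 1 | $Y,\ R$ | $Y,\ R$ | idle | $X$ |
| | 2 | $R+e_X$ | $R+e_X$ | $X$ | idle |

A simulated trace must end, or its total cost would be infinite. The idle blocks allow this. If the true chain regenerates while a server is idle, that server cannot tell which trace it saw earlier.

## IV. General Case: Colluding Servers

**Theorem 2.** *Let $2\le T<N$, and let $P_n$ have cutoff.*

*(a) We have $\liminf\Omega(P_n)/t_n\ge\omega_T$. The ratio tends to $\omega_T$ if and only if $\eta_n(\lceil(1+\epsilon)t_n\rceil)\to0$ for every $\epsilon>0$.*

*(b) If $N\ge2T$, then $\limsup\Omega(P_n)/t_n\le\omega_T+\omega_{T-1}$, and every number in $[\omega_T,\omega_T+\omega_{T-1}]$ is the limit for some sequence with cutoff.*

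The upper bounds in Theorems 1 and 2(b) come from the following bound, which needs no cutoff. It says that after mixing, perfect privacy against $T$ servers can be had for about the cost of PIR against $T-1$.

**Theorem 3.** *Let $T\ge1$ and $N\ge2T$. For every chain and all integers $1\le u<v$ with $\rho=\rho(u,v)\le1/2$,*

$$\Omega(P)\le\omega_T\,u+\omega_{T-1}(v-u)+50N^2\binom NT\rho\,v .$$

### A. Building Blocks

Each call to the following two standard protocols uses fresh randomness.

*Polynomial PIR* (see [16]). Take a field $\mathbb F$ of characteristic two with distinct elements $\lambda_1,\dots,\lambda_N$. Let $L=(N-T)(N-T+1)\log_2|\mathbb F|$. For $j\in\{T-1,T\}$, cut each message into $N-j$ equal pieces. A query is a vector of coefficients, and its answer is the corresponding combination of all pieces.

Let $e_{x,j},\dots,e_{x,N-1}$ select the pieces of $W_x$. The protocol $\mathsf{PIR}_j(x)$ sends server $i$ the vector

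$$\sum_{l=0}^{j-1}\lambda_i^lR_l+\sum_{l=j}^{N-1}\lambda_i^le_{x,l},$$

where the $R_l$ are independent and uniform. Interpolation recovers $W_x$, any $j$ queries are jointly uniform, and the overhead is $\omega_j$.

*Additive PIR* [2]. For a set $G$ of servers, $\mathsf{XOR}_G(x)$ sends them vectors in $\mathbb F_2^K$ that are uniform subject to having sum $e_x$. Each server returns the corresponding $L$-bit sum of messages. The answers add up to $W_x$, and any $|G|-1$ of the vectors are jointly uniform.

*Tests* [17], [18]. Fix $m\ge1$ and put $\nu(x)=\min_sP^m(s,x)$. A chain that has moved from $y$ to $x$ in the last $m$ steps *passes the test* with probability $\nu(x)/P^m(y,x)$, using a fresh coin. Given everything up to the start of these steps,

$$\mathbb P\{\text{the chain passes and ends at }x\}=\nu(x). \tag{4}$$

In particular, successive tests are passed independently with probability $1-\eta(m)$, whatever the initial state.

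*Fallback.* The procedure $\mathsf F_m$ uses $\mathsf{PIR}_T$ and tests $X$ every $m$ steps. From the time of the first pass onward, it asks server 1 for $W_{X_t}$ openly.

**Lemma 3.** *Let $T<N$ and $\eta(m)<1$. Given any history up to the start of $\mathsf F_m$, including the current request, a coalition's subsequent queries have a fixed law. The expected total overhead is $\omega_Tm/(1-\eta(m))$.*

*Proof.* Before the first pass, the coalition sees independent uniform vectors. By (4), the first pass occurs at the $j$th test and in state $x$ with probability $\eta(m)^{j-1}\nu(x)$. The chain then evolves from $x$. Both claims follow. ∎

If $\mathsf F_m$ is started at time $0$ with a capacity-achieving protocol in place of $\mathsf{PIR}_T$, it is a concatenation scheme. Hence

$$\Omega_{\rm cat}\le\frac{\omega_T\,m}{1-\eta(m)}. \tag{5}$$

### B. Decoy Scheme

Assume the hypotheses of Theorem 3. Put $\delta=d(u)$ and $\eta=\eta(v)$. Both are at most $\rho$ by Proposition 1. All tests use $m=v$.

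*The missing mass.* Let $c_s$ be the measure $\min\{\pi,P^u(s,\cdot)\}$, scaled down to total mass $1-\delta$. The scaling factor is at least $1-\delta$, so

$$0\le\pi-c_s\le(\pi-P^u(s,\cdot))_++\delta\pi .$$

Define

$$a_s=c_sP^{v-u},\qquad a(x)=\min_sa_s(x),\qquad\kappa=1-\sum_xa(x).$$

Then $a\le a_s\le\pi$ and $\delta\le\kappa\le\rho+\delta$.

A *record* is a path $z=(z_u,\dots,z_v)$ together with a flag, go or stop. Write $P[z]=\prod_{t=u}^{v-1}P(z_t,z_{t+1})$, and define two measures on records:

$$\tau_s(z,\text{go})=c_s(z_u)P[z]\frac{a(z_v)}{a_s(z_v)},\qquad \tau_s(z,\text{stop})=c_s(z_u)P[z]\Big(1-\frac{a(z_v)}{a_s(z_v)}\Big),$$

$$\mu(z,\text{go})=\pi(z_u)P[z],\qquad\mu(z,\text{stop})=\pi(z_u)P[z]\Big(1-\frac{a(z_v)}{\pi(z_v)}\Big).$$

If $a_s(z_v)=0$, then $c_s(z_u)P[z]=0$, and we set both values of $\tau_s$ to zero.

The measure $\mu$ does not depend on $s$. Since $c_s\le\pi$ and $a\le a_s\le\pi$, the difference $\phi_s=\mu-\tau_s$ is nonnegative. Summing over paths gives

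$$\phi_s\{\text{go},\,z_v=x\}=\pi(x)-a(x),\qquad\phi_s\{\text{stop}\}=\kappa-(\kappa-\delta)=\delta. \tag{6}$$

These values do not depend on $s$ either. The total mass of $\phi_s$ is $\kappa+\delta$.

*Schedule.* The *window* is $[u,v)$. For $k\ge1$, *block $k$* is $[kv,(k+1)v)$, and its *owner* is the server congruent to $k$ modulo $N$.

For each coalition $C$, fix a disjoint coalition $C^*$, which exists because $N\ge2T$. Also fix $h(C)\in\{2,\dots,N+1\}$ such that the owner of block $h(C)-1$ is outside $C$ and the owner of block $h(C)$ is in $C$. This is possible because $C$ is a nonempty proper subset of $[N]$.

There is a regular mode, and there are two modes $(1,C)$ and $(2,C)$ for each coalition. Their probabilities $p_0,p_1,p_2$ are determined by

$$p_1=\frac{\kappa+\delta}{1-\delta}\,p_0,\qquad p_2=\frac{\delta}{1-\delta}\,p_1,\qquad p_0+\binom NT(p_1+p_2)=1. \tag{7}$$

If $\delta=0$, then $\kappa=0$ and only the regular mode occurs.

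*Sampling.* Let $X_0=s$. To *stop* means to switch permanently to $\mathsf F_v$. Decisions at time $t$ are made after seeing $X_t$ and before sending the queries for that time.

1. For $t<u$, use $\mathsf{PIR}_T(X_t)$.
2. At time $u$, continue with probability $c_s(X_u)/P^u(s,X_u)$, and otherwise stop. On continuing, draw a mode independently according to (7).
3. Generate a simulated chain $Y$ and a flag as follows.
   - *Regular mode.* At time $v$, set the flag to go with probability $a(X_v)/a_s(X_v)$, and set $Y_v=1$.
   - *Mode $(1,C)$.* Draw $(Y_u,\dots,Y_v)$ and the flag from $\phi_s/(\kappa+\delta)$.
   - *Mode $(2,C)$.* Draw $Y_u$ from $(\pi-c_s)/\delta$ and let it evolve by $P$. Independently, set the flag to stop with probability $\delta/(\kappa+\delta)$.
4. At time $v$, stop if the flag says so. Otherwise let $Y$ continue by $P$, independently of $X$.
5. At times $2v,3v,\dots,(N+2)v$, test both $X$ and $Y$. Stop if either fails.

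*Retrieval.* From time $u$ until a stop, the queries are as follows. A server not mentioned receives a null query and returns nothing.

- *Regular mode.* In the window, use $\mathsf{PIR}_{T-1}(X_t)$. In each block, ask its owner for $W_{X_t}$ openly.
- *Mode $(1,C)$, before block $h(C)$.* Form the regular queries with $Y_t$ in place of $X_t$, and send only those addressed to $C$. Send each server in $C^*$ two vectors: its share of $\mathsf{XOR}_{C^*}(X_t)$, and an independent uniform vector.
- *Mode $(2,C)$, before block $h(C)$.* Let $i=\min C$. Send each server in $C^*$ two vectors: its share of $\mathsf{XOR}_{C^*}(Y_t)$, and its share of $\mathsf{XOR}_{C^*\cup\{i\}}(X_t)$. Send server $i$ the remaining share.
- From block $h(C)$ onward, both modes use the regular queries for $X_t$.

The scheme is causal, and it retrieves $W_{X_t}$ in every mode.

### C. Privacy and Download Cost

We first show that a simulated trace can be joined to the true one across an unobserved block.

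Let $X$ and $Y$ evolve independently from time $v$, and let $\zeta\le\infty$ be the time of the first failure in step 5. Fix $g\in[N+1]$ and $Z\in\{X,Y\}$. The *$g$-trace of $Z$* consists of

- the time $\zeta$;
- the values $Z_t$ with $t<\zeta$ in blocks $1,\dots,g-1$;
- the values $X_t$ with $t<\zeta$ in blocks $g+1,g+2,\dots$.

**Lemma 4.** *Given $(X_v,Y_v)$, the $g$-trace of $Z$ has a law $\Lambda_g(Z_v)$ that depends only on $Z_v$. The kernel $\Lambda_g$ is the same for $Z=X$ and $Z=Y$. The joint law of the first and third items does not depend on $Z_v$.*

*Proof.* Through time $gv$, the trace is determined by the path and test outcomes of $Z$ and the test outcomes of the other chain. By (4), the latter are independent Bernoulli variables with parameter $1-\eta$, and they are independent of the former.

Now condition on any history through time $gv$ with no failure. By (4), the probability that both chains pass the next test and $X_{(g+1)v}=x$ is $(1-\eta)\nu(x)$. Otherwise $\zeta=(g+1)v$.

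After a pass, the rest of the trace is determined by the path and test outcomes of $X$ started from $x$, and by the Bernoulli outcomes of $Y$. This description is the same for both choices of $Z$. In it, $Z_v$ affects neither the law of $\zeta$ nor, given $\zeta$, the law of the third item. ∎

*Proof of Theorem 3.* **Privacy.** Fix a coalition $D$, and also reveal to it the time of any stop. Its queries before time $u$ are uniform and independent of the rest of its view. By Lemma 3, its queries after a stop have a fixed law given the past. It therefore suffices to consider the view from time $u$ until the stop.

We partition the sample space into events. On each event, we show that the unnormalized law of the view given $X_0=s$ does not depend on $s$. A stop at time $u$ has probability $\delta$ for every $s$. The other events are of four kinds.

*(i) The mode is regular or $(1,D)$.* Consider the record of $X$ in the regular mode, and the record of $Y$ in mode $(1,D)$. In both modes, the window queries of $D$ are generated from this record by the same rule, and the flag decides the stop at time $v$.

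After time $v$, the coalition is idle in block $g=h(D)-1$. Its view is the same function of the $g$-trace of $X$ in the regular mode as of the $g$-trace of $Y$ in mode $(1,D)$. By Lemma 4, a single kernel, independent of $s$, maps records to views in both modes. By (7), the combined measure on records is

$$p_0\tau_s+(1-\delta)p_1\frac{\phi_s}{\kappa+\delta}=p_0(\tau_s+\phi_s)=p_0\mu .$$

*(ii) The mode is $(1,C)$ or $(2,C)$, for a given $C$ with $C^*=D$.* Before block $g=h(C)$, the first vectors received by $D$ are shares of $X_t$ in mode $(1,C)$ and shares of $Y_t$ in mode $(2,C)$. In both modes, the second vectors are uniform and independent of the chains and of the rest of the view.

The coalition is idle in block $g$, whose owner is in $C$. Afterwards it receives regular queries for $X$. By Lemma 4, a single kernel again generates the view from the flag and the shared path $z$ on $[u,v]$.

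By (6), the flag has the same law in both modes, namely stop with probability $\delta/(\kappa+\delta)$. Given $s$, it is independent of the shared path. The combined weight of $z$ is

$$p_1c_s(z_u)P[z]+(1-\delta)p_2\frac{\pi(z_u)-c_s(z_u)}{\delta}P[z]=p_1\pi(z_u)P[z].$$

*(iii) The mode is a given $(1,C)$ with $D\ne C$ and $D\ne C^*$.* This event has probability $(1-\delta)p_1$. Since $|D\cap C|$ and $|D\cap C^*|$ are at most $T-1$, all polynomial and additive shares seen by $D$ are independent uniform vectors.

The rest of the view is a function of the flag and, if the flag is go, of the $(h(C)-1)$-trace of $Y$. By Lemma 4, its law is determined by the probabilities in (6), which do not depend on $s$.

*(iv) The mode is a given $(2,C)$ with $D\ne C^*$.* This event has probability $(1-\delta)p_2$. The coalition misses at least one share of each additive sharing, so all shares it sees are independent and uniform.

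The rest of the view is determined by the flag, by $\zeta$, and by the values of $X$ from block $h(C)$ until $\zeta$. These have a fixed joint law, by the last claim of Lemma 4 with $g=h(C)-1$.

Summing over the events proves (1).

**Cost.** The times before $u$ contribute $\omega_Tu$. Before a stop, the regular mode contributes at most $\omega_{T-1}(v-u)$.

Put $M=\binom NT$. Since $\kappa+\delta\le3\rho$ and $\delta\le1/2$, we have $p_2\le p_1\le6\rho$. The other modes therefore have total probability at most $12M\rho$. They download at most $2N$ messages per step for at most $(N+1)v$ steps, and then have no overhead unless there is a stop.

The probability of a stop is at most

$$\delta+(\kappa-\delta)+12M\rho+2(N+1)\eta\le(12M+2N+4)\rho .$$

Since $\omega_T\le1$ and $\eta\le1/2$, Lemma 3 bounds the expected overhead after a stop by $2v$. The last two contributions add up to at most

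$$\big[24MN(N+1)+24M+4N+8\big]\rho v\le50N^2M\rho v. \qquad∎$$

*Proof of Theorem 1.* Take $u=\lceil(1+\epsilon)t_n\rceil$ and $v=2u$. Proposition 1 gives $\rho(u,v)\le2d_n(u)\to0$. Apply Theorem 3 and let $\epsilon\to0$. Whenever $N\ge2T$, this gives

$$\limsup\Omega(P_n)/t_n\le\omega_T+\omega_{T-1}. \tag{8}$$

Since $\omega_0=0$, the case $T=1$ matches Corollary 2. ∎

**Remark 1.** With several private requests, restart the scheme with a fresh key at each of them. A coalition's new queries depend on the past only through the current request, and their law is the same for every value of that request. They are therefore independent of the whole past. The online requirement of [1] holds, and the bound of Theorem 3 applies to each private request. Our lower bounds are claimed only for the first.

### D. The Cost After Mixing

We return to the notation of Section III-A. When $T\ge2$, the expected total download given the queries of any $T-1$ servers does not depend on $X_0$. This yields two more lower bounds.

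**Lemma 5.** *If $T\ge2$, then $\alpha^{(t)}-1\ge\eta(t)/(2N-1)$ for every chain, scheme and time.*

*Proof.* Let $V=\ell_{[N]}-1\ge0$. Let $y_i$ maximize $\iota_{\{i\}}$, with ties broken in a fixed way, and let $m_i\le\ell_i$ be the maximum. Both are functions of $Q_i$.

By (3), $V\ge\ell_i-\iota_{\{i\}}(X_t)$, so $m_i\ge\ell_i-V$. If $X_t\ne y_i$, then $\iota_{\{i\}}(X_t)\le\ell_i-m_i$, so $m_i\le V$. It follows that, for each $y$,

$$\mathbf 1\{X_t=y\}\ge\sum_i\mathbf 1\{y_i=y\}(m_i-V).$$

Indeed, if $X_t\ne y$, every term is nonpositive. If $X_t=y$, the sum is either zero or at most $\ell_{[N]}-V=1$.

The right side is a sum of functions of at most two queries each. Its expectation given $X_0=s$ is therefore independent of $s$. Minimize over $s$ separately for each $y$, and then sum over $y$:

$$1-\eta(t)\ge\sum_i\mathbb E(m_i-V)\ge\alpha-2N(\alpha-1).$$

Rearranging gives the claim. ∎

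The second bound gives the sharp constant when small obfuscation sets are impossible. For $k<K$, let $\gamma_k(t)$ be the maximum of $\mathbb P\{|U|\le k\}$ over random sets $U$ that contain $X_t$ and are independent of $X_0$. These are the constraints of the linear program in [1]. The bound nevertheless applies to all schemes.

**Lemma 6.** *If $T\ge2$ and $1\le k<K$, every scheme satisfies*

$$\Big(1-\frac{T-1}{N}\cdot\frac{k}{k+1}\Big)\alpha^{(t)}\ge1-\gamma_k(t).$$

*Proof.* Let $|C|=T-1$. For each possible value $q$ of $Q_C$, let $B(q)$ consist of $k$ indices with the largest values of $\iota_C$. Outside $B(q)$, we have $\iota_C\le\ell_C/(k+1)$ by (3). Put

$$f_s(q)=\mathbb P\{X_t\in B(q)\mid Q_C=q,X_0=s\},\qquad f(q)=\min_sf_s(q).$$

For each $i\notin C$, the pair $(Q_C,Q_i)$ is independent of $X_0$. Hence $\mathbb E[\ell_{[N]\setminus C}\mid Q_C=q,X_0=s]$ does not depend on $s$. Evaluate it at a state minimizing $f_s(q)$, apply (3), and average over $q$:

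$$\mathbb E\,\ell_{[N]\setminus C}+\frac{\mathbb E\,\ell_C}{k+1}\ge1-\mathbb Ef(Q_C).$$

To bound the last term, we construct an obfuscation set. When $X_0=s$, $Q_C=q$ and $X_t\in B(q)$, take $U=B(q)$ with probability $f(q)/f_s(q)$. In all other cases take $U=[K]$. Then $X_t\in U$, and for each $k$-set $B$,

$$\mathbb P\{U=B\mid X_0=s\}=\sum_{q:B(q)=B}\mathbb P\{Q_C=q\}f(q).$$

Thus $U$ is independent of $X_0$, and $\mathbb Ef(Q_C)\le\gamma_k(t)$. Averaging over $C$ finishes the proof. ∎

*Proof of Theorem 2.* Corollary 2 gives the lower bound in (a). If the condition on $\eta_n$ holds, (5) gives a matching upper bound.

If it fails, then $\eta_n(\lceil(1+\epsilon)t_n\rceil)\ge c$ along a subsequence, for some $c,\epsilon>0$. By Lemma 5, the times in $[t_n,(1+\epsilon)t_n]$ then add at least $c\epsilon t_n/(2N-1)$ to the bound of Corollary 2. This proves (a).

The inequality in (b) is (8). Theorem 4 below supplies every limit in the interval. ∎

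## V. Application to Self-Avoiding Traces

Consider a user who moves among $r=n^3$ sites, where $n\ge2$. At each step, the user moves to a uniformly chosen site other than the last $w$ visited, where $1\le w\le n$. The request is the list of the last $n$ sites.

Formally, a state is a word in $[r]^n$ in which equal symbols are more than $w$ positions apart. A transition appends a symbol different from the last $w$ and deletes the first symbol. Call this chain $P_{n,w}$.

**Theorem 4.** *Let $T\ge1$, $N\ge2T$ and $w/n\to\beta\in[0,1]$. The chains $P_{n,w}$ have cutoff, with mixing time $n$ for large $n$, and*

$$\frac{\Omega(P_{n,w})}{n}\to\omega_T+\beta\,\omega_{T-1},\qquad\frac{\Omega_{\rm cat}(P_{n,w})}{n}\to(1+\beta)\,\omega_T .$$

For $T=1$ and $\beta=1$, even the best concatenation scheme pays twice the price asymptotically. For $T\ge2$ and $\beta>0$, the optimal overhead has three phases to first order: $\omega_T$ until time $n$, then $\omega_{T-1}$ until time $n+w$, and then zero.

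*Proof.* **Mixing.** Each state has $r-w$ successors and $r-w$ predecessors, so $\pi$ is uniform. The reversed chain prepends a symbol chosen uniformly from $r-w$ values. Any state reaches any other in $2n$ steps, through a word of distinct symbols used by neither. Hence the chain is irreducible and aperiodic.

Let $E_s$ be the set of states whose first $w$ symbols include one of the last $w$ symbols of $s$. The law $P^n(s,\cdot)$ is uniform on its support, which contains every state outside $E_s$. Therefore $(\pi-P^n(s,\cdot))_+\le\pi\mathbf 1_{E_s}$. Running the reversed chain for $w$ steps from $x$, a union bound gives

$$\sum_{z\in E_s}\pi(z)P^w(z,x)\le\pi(x)\frac{w^2}{r-w}.$$

Thus $\rho(n,n+w)\le2/n$. By Proposition 1, $d(n)$ and $\eta(n+w)$ are also at most $2/n$.

On the other hand, $X_0$ determines the first symbol of $X_{n-1}$, so $d(n-1)\ge1-1/r$. This proves the cutoff claim.

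**Upper bounds.** Apply Theorem 3 with $u=n$ and $v=n+w$, and apply (5) with $m=n+w$.

**Lower bounds.** By Corollary 2, the times before $n$ contribute at least $(\omega_T-o(1))n$ for every scheme. This suffices if $\beta=0$, so assume $\beta>0$.

Fix $k$, and let $n\le t\le n+w-k$. The first symbol of $X_t$ must differ from each of the last $k$ symbols of $X_0$. Given a set $B$ of at most $k$ states, choose a state $s$ whose last $k$ symbols include the first symbol of every member of $B$. Then $P^t(s,B)=0$. A set that contains $X_t$ and is independent of $X_0$ therefore equals $B$ with probability zero. Hence $\gamma_k(t)=0$.

For $T\ge2$, Lemma 6 bounds the overhead at each of these $w-k+1$ times below by

$$\Big(1-\frac{(T-1)k}{N(k+1)}\Big)^{-1}-1 .$$

For $T=1$, this expression is zero and the bound is trivial. For concatenation schemes, (2) gives the bound $\sum_{j=1}^k(T/N)^j$. As $k\to\infty$, these two bounds tend to $\omega_{T-1}$ and $\omega_T$. Letting first $n$ and then $k$ tend to infinity completes the proof. ∎

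## VI. Conclusion

For chains with cutoff and a fixed number $N\ge2$ of non-colluding servers, hiding the first request perfectly costs $t_{\rm mix}/(N-1)$ extra messages, to first order. Obfuscation sets can double this cost. With collusion and $N\ge2T$, the mixing time no longer determines the leading constant, and its range is exactly $[\omega_T,\omega_T+\omega_{T-1}]$.

We have not determined this range for $T<N<2T$. For $T\ge2$, we also lack a formula for the constant of a general sequence with cutoff, including the hypercube.

## Appendix A: Proof of Proposition 1

Put $b_s=(\pi-P^u(s,\cdot))_+$. Its mass is $\|P^u(s,\cdot)-\pi\|_{\rm TV}$. Moving the maximum outside the sum in the definition of $\rho$ gives $\rho\ge d(u)$.

Next, $\pi(x)-P^v(s,x)\le(b_sP^{v-u})(x)$. Maximizing over $s$ and summing over $x$ gives $\eta(v)\le\rho$.

Finally, $b_s\le\pi$ implies

$$(b_sP^{v-u})(x)\le d(u)\pi(x)+\sum_z\pi(z)\big(P^{v-u}(z,x)-\pi(x)\big)_+ .$$

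The right side does not depend on $s$, and its sum over $x$ is at most $d(u)+d(v-u)$. ∎

## Appendix B: Proof of Proposition 2

Proposition 1 gives $\eta(2t_{\rm mix})\le1/2$, so (5) gives the upper bound.

For the lower bound, fix $t$ and $B\subseteq[K]$. For a query tuple $q$, let $J(q)$ be $N/(TL)$ times the average over coalitions $C$ of $H(A_C\mid W_{[K]\setminus B},Q_C=q_C)$. Subadditivity gives $J\le\ell_{[N]}$.

If $X_t\in B$, Han's inequality and correctness give

$$J\ge H(A_{[N]}\mid W_{[K]\setminus B},Q=q)/L\ge1 .$$

If $X_t=x\notin B$, correctness gives

$$\ell_{[N]}\ge1+H(A_{[N]}\mid W_x,Q=q)/L\ge1+\tfrac TNJ .$$

In both cases,

$$\ell_{[N]}-1\ge\tfrac TN\big(J-\mathbf 1\{X_t\in B\}\big)\ge0 .$$

By (1), the expectations of $J$ and $\ell_{[N]}$ do not depend on $X_0$. Thus, for all $s,s'$, we have $\mathbb EJ\ge P^t(s,B)$ and

$$\alpha^{(t)}-1\ge\tfrac TN\big(P^t(s,B)-P^t(s',B)\big).$$

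Averaging over $s'\sim\pi$ and maximizing over $s$ and $B$ gives $\alpha^{(t)}-1\ge\frac TNd(t)$. Sum this over $t<t_{\rm mix}$. ∎
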